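\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\wX}{\mathsf{X}}
\newcommand{\wY}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Cores of $k$-distant convex games\\ and the Shapley value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative game is $k$-distant convex if the convexity inequality holds for any two coalitions that differ in at least $k$ players. Bando, Hirai, Imamura and Mizutani characterized core nonemptiness for $k=3$ and left the case $k\ge4$ open. We give a necessary and sufficient condition for every $k\ge3$. It involves only the coalitions with at most $k-2$ members or at most $k-2$ outsiders, and $k-2$ is best possible. Our main result identifies a core allocation. Suppose that $k=3$, or that the number $n$ of players is at least $100(k-1)^2$. Then no other coalition can block the Shapley value. Moreover, whenever the core is nonempty, projecting the Shapley value onto the efficient allocations acceptable to these few coalitions gives a core allocation. The bound on $n$ is optimal up to a factor $O(\log k)$. For $k=3$ the projection is a simple truncation, and a variant finds a core allocation in $O(n)$ steps, improving on $O(n^2)$.
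\end{abstract}

\section{Introduction}

Two results of \citet{Shapley1971} explain much of the appeal of convex games. Their core is never empty, and it contains a canonical point, the Shapley value. Here a game $(N,v)$ is convex if
\begin{align}\label{eq:convex}
v(S\cup T)+v(S\cap T)\ge v(S)+v(T)
\end{align}
for all $S,T\subseteq N$. Following \citet{Mizutani2024}, a game is \emph{$k$-distant convex} if \eqref{eq:convex} is required only when $S$ and $T$ differ in at least $k$ players.

\citet{BHIM2026a} recently studied the case $k=3$. For games with $n$ players and $v(N)\ge\sum_{i}v(\{i\})$, they prove that the core is nonempty exactly when
\begin{align}\label{eq:BHIM}
(n-1)\,v(N)\ge\sum_{i\in N}v(N\setminus\{i\}).
\end{align}
They construct a core allocation recursively in $O(n^2)$ steps, and show that two natural candidates, the marginal worth vectors and the EANSC value, can both fail. They propose the case $k\ge4$ and the behavior of the Shapley value as topics for further work. Larger values of $k$ arise as soon as a friction takes effect at a larger coalition size.

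\begin{example}\label{ex:threshold}
Start from a convex game, and subtract a compliance cost $c>0$ from the worth of every coalition with more than $\ell$ members.\footnote{The case $\ell=1$ is Example 1 of \citet{BHIM2026a}, who attribute the underlying construction to \citet{Mizutani2024}.} Then \eqref{eq:convex} can fail only if $|S|,|T|\le\ell$, so the game is $(2\ell+1)$-distant convex. If $n\ge2\ell$ and $c$ is large, two disjoint coalitions of size $\ell$ violate \eqref{eq:convex}. For $\ell\ge2$, the game is then not $3$-distant convex.
\end{example}

This paper treats every $k\ge3$. Call a coalition \emph{outer} if it has at most $k-2$ members or at most $k-2$ outsiders, and \emph{middle} otherwise.

First, the outer coalitions alone decide whether the core is nonempty (Theorem~\ref{thm:ns}). For $n\ge3k-6$, the small and the large ones can be tested separately. This gives \eqref{eq:BHIM} when $k=3$, and an irredundant list of $O(n^3)$ inequalities when $k=4$ and $n\ge6$. The size $k-2$ cannot be reduced, and for $k\ge5$ no list of polynomially many balancedness inequalities suffices.

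Second, we identify a core allocation (Theorem~\ref{thm:shapley}). This is our main result, and it is new also for $k=3$. Suppose that $k=3$ or $n\ge100(k-1)^2$. Then no middle coalition blocks the Shapley value, however large the violations of convexity are and even if the core is empty. If the core is nonempty, the smallest Euclidean correction of the Shapley value that satisfies the outer coalitions is a core allocation. For $k=3$, one adds a common constant to all payoffs and truncates the payoff of player $i$ at $v(\{i\})$ and $v(N)-v(N\setminus\{i\})$. Some restriction on $n$ is necessary, since for large $k$ both conclusions can fail with $n$ of order $k^2/\log k$.

Third, under the same assumption, the Shapley value can be replaced by an average of marginal worth vectors whose number depends only on $k$ (Theorem~\ref{thm:alg}). For $k=3$, a core allocation is thus found in $O(n)$ steps. For fixed $k\ge4$, only $O(n)$ middle coalitions have to be evaluated.

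After a review of the literature, Section~\ref{sec:model} fixes the notation. Section~\ref{sec:main} contains the main results, Section~\ref{sec:app} gives two applications, and Section~\ref{sec:conc} lists open questions. Proofs not given in the text are in the appendices.

\subsection{Related literature}

The closest papers are \citet{BHIM2026a} and \citet{Mizutani2024}. Mizutani minimizes integer-valued $k$-distant submodular functions in polynomial time for fixed $k$. His Lemma 3.1 shows by uncrossing that the associated linear programs need only the sets within distance $k-2$ of a maximal chain, of which there are $\Theta(n^{k-1})$. Polynomial-time computation of a core allocation is therefore already known for fixed $k$.

The equivalence of (i) and (ii) in Theorem~\ref{thm:ns} is a short step from these papers. It can be extracted from the proof of Mizutani's lemma, and our proof adapts the counting argument in Lemma 2 of \citet{BHIM2026a}. Likewise, Proposition~\ref{prop:sharp} adapts the function in Mizutani's W[1]-hardness proof. The main new ingredients are the inequalities for the Shapley value and the fact that they are preserved by projection.

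The Shapley value is known to lie in the core of average convex games \citep{Sprumont1990,IU1993}, and \citet{AbeNakada2021} describe the cone of all games with this property. A $k$-distant convex game need not have it. Indeed, \citet{BHIM2026b} show that it can fail in the subclass of $2/3$-convex games. They find a marginal worth vector in the core of such a game in linear time, and they give a local test for whether a given marginal worth vector is in the core of a $3$-distant convex game. For general games, \citet{Nguyen2015} studies the core allocation nearest to the Shapley value, which is the allocation described in Theorem~\ref{thm:shapley}. Our use of random arrival times goes back to \citet{Owen1972}.

\section{Model}\label{sec:model}

A \emph{game} $(N,v)$ consists of a set $N$ of $n\ge3$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We do not assume $v(N)\ge\sum_iv(\{i\})$. For $x\in\mathbb{R}^N$, write $x(S)=\sum_{i\in S}x_i$. The allocation $x$ is \emph{efficient} if $x(N)=v(N)$, and $S$ \emph{blocks} $x$ if $x(S)<v(S)$. The \emph{core} $C(v)$ consists of the efficient allocations that no coalition blocks.

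Let $\chi_S$ be the incidence vector of $S$, and let $\mathbf{1}=\chi_N$. Nonnegative weights $y=(y_S)_{S\subseteq N}$ are \emph{balanced} if $\sum_Sy_S\chi_S=\mathbf{1}$. The nonempty sets in their support then form a \emph{balanced collection}. A balanced collection is \emph{minimal} if it contains no other one, in which case its weights are unique. By the theorem of \citet{Bondareva1963} and \citet{Shapley1967}, $C(v)\ne\emptyset$ if and only if the \emph{balancedness inequality} $\sum_Sy_Sv(S)\le v(N)$ holds for all balanced $y$, and minimal collections suffice.

For an ordering $\pi$ of $N$, the \emph{marginal worth vector} $m^\pi$ pays $v(P\cup\{i\})-v(P)$ to player $i$, where $P$ is the set of players before $i$. The \emph{Shapley value} $\phi$ is the average of $m^\pi$ over all orderings \citep{Shapley1953}.

\begin{definition}[\citealp{Mizutani2024}]
A game is \emph{$k$-distant convex} if \eqref{eq:convex} holds whenever $|S\triangle T|\ge k$.
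\end{definition}

Throughout, $k\ge3$ and $d=k-1$. A set $S\subseteq N$ is \emph{small} if $|S|\le k-2$, \emph{large} if $|S|\ge n-k+2$, and \emph{outer} if it is small or large. The remaining sets, those with $d\le|S|\le n-d$, are \emph{middle}. The \emph{outer core} is
\[
C_k(v)=\{x\in\mathbb{R}^N\mid x(N)=v(N),\ x(S)\ge v(S)\text{ for all outer }S\}.
\]
For fixed $k$, it is defined by $O(n^{k-2})$ constraints.

We use one symmetry of the class. The \emph{reflection} of $v$ is the game $v^\#(S)=v(N\setminus S)-v(N)$. It is $k$-distant convex if $v$ is. For efficient $x$,
\begin{align}\label{eq:reflect}
(-x)(N\setminus S)-v^\#(N\setminus S)=x(S)-v(S),
\end{align}
so $C(v^\#)=-C(v)$. The marginal worth vector of $v^\#$ for the reverse of $\pi$ is $-m^\pi$.

\section{Main results}\label{sec:main}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:ns}
For a $k$-distant convex game, the following are equivalent.
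\begin{itemize}
\item[(i)] The core is nonempty.
\item[(ii)] The outer core is nonempty.
\end{itemize}
If $n\ge3k-6$, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] Some efficient allocation is blocked by no small coalition, and some (possibly different) efficient allocation is blocked by no large coalition.
\end{itemize}
\end{theorem}

For $k=3$, the two halves of (iii) are $v(N)\ge\sum_iv(\{i\})$ and \eqref{eq:BHIM}, so we recover Theorem 1 of \citet{BHIM2026a}. The next case also has a closed form. The \emph{$0$-normalization} of $v$ is the game $S\mapsto v(S)-\sum_{i\in S}v(\{i\})$.

\begin{corollary}\label{cor:four}
A $4$-distant convex game $v$ with $n\ge6$ has a nonempty core if and only if, for all distinct players $i,j,l$,
\begin{align}\label{eq:four}
\nu(N)\ge\max\Bigl\{0,\ \nu(\{i,j\}),\ \tfrac12\bigl(\nu(\{i,j\})+\nu(\{j,l\})+\nu(\{i,l\})\bigr)\Bigr\}
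\end{align}
holds both when $\nu$ is the $0$-normalization of $v$ and when it is that of $v^\#$.
\end{corollary}

The following proposition limits how far these conditions can be simplified.

\begin{proposition}\label{prop:sharp}
Let $n\ge k$, and let $\mathcal{B}$ be a minimal balanced collection with $|S\cup T|\le k-1$ for all $S,T\in\mathcal{B}$. Then some $k$-distant convex game violates the balancedness inequality of $\mathcal{B}$ and of no other minimal balanced collection.
\end{proposition}

For instance, take a set $K$ of $k-1$ players, and let $\mathcal{B}$ consist of the subsets of $K$ of size $k-2$ and the singletons outside $K$. This collection is balanced, and it is minimal because its incidence vectors are linearly independent. Hence Theorem~\ref{thm:ns} fails if the coalitions of size $k-2$ are omitted, and by reflection the same holds for size $n-k+2$. The proposition also applies, up to reflection, to every inequality in Corollary~\ref{cor:four}, so none of them is redundant. For $k\ge5$, it applies to every partition of $N$ into pairs and singletons, so more than polynomially many balancedness inequalities are indispensable.

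We turn to the proof of Theorem~\ref{thm:ns}. Call weights $y\ge0$ \emph{uncrossed} if any two sets $S,T$ in their support are nested or satisfy $|S\triangle T|\le d$.

\begin{lemma}[cf.\ Claim 3.2 of \citealp{Mizutani2024}]\label{lem:uncross}
Let $v$ be $k$-distant convex. For any $y\ge0$, there are uncrossed weights $y'$ with $\sum_Sy'_S\chi_S=\sum_Sy_S\chi_S$ and $\sum_Sy'_Sv(S)\ge\sum_Sy_Sv(S)$.
\end{lemma}

\begin{proof}
The weights $y'\ge0$ that satisfy these two relations and $\sum_Sy'_S=\sum_Sy_S$ form a nonempty compact set. Choose one that minimizes $\sum_Sy'_S|S|(n-|S|)$. Suppose that its support contains sets $S,T$ that are not nested and satisfy $|S\triangle T|\ge k$. Move weight $\min\{y'_S,y'_T\}$ from $S$ and $T$ to $S\cup T$ and $S\cap T$. By \eqref{eq:convex}, the result is in the same compact set, and it has a smaller objective value. This is a contradiction.
\end{proof}

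\begin{lemma}\label{lem:positive}
Let $y$ be uncrossed and $w=\sum_Sy_S\chi_S$. If $X$ is a middle set with $y_X>0$, then $w(X)>|X|\,w(N)/n$.
\end{lemma}

\begin{proof}
We have $w(X)-|X|\,w(N)/n=\sum_Sy_S\bigl(|S\cap X|-|S||X|/n\bigr)$, and
\[
|S\cap X|-\frac{|S||X|}{n}=\frac{|X|(n-|X|)}{n}\left(1-\frac{|X\setminus S|}{|X|}-\frac{|S\setminus X|}{n-|X|}\right).
\]
The last factor is nonnegative if $S$ and $X$ are nested. It is also nonnegative if $|S\triangle X|\le d$, since both denominators are at least $d$. For $S=X$ it equals $1$.
\end{proof}

\begin{lemma}\label{lem:support}
The support of uncrossed balanced weights contains only outer sets. If $n\ge3k-6$, its members other than $\emptyset$ and $N$ are all small or all large.
\end{lemma}

\begin{proof}
The first statement is Lemma~\ref{lem:positive} with $w=\mathbf{1}$. Let $n\ge3k-6$, and let $S$ be a small and $T$ a large member of the support. Then $|T|-|S|\ge n-2k+4\ge k-2>0$. If $S\not\subseteq T$, the two sets are not nested and
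\[
|S\triangle T|=|T|-|S|+2|S\setminus T|\ge k,
\]
which is impossible. Thus every small member is contained in every large member.

Suppose now that $S\ne\emptyset$ and $T\ne N$, and take $i\in S$ and $j\notin T$. Every member containing $j$ is large, and so contains $i$. Since $S$ contains $i$ but not $j$, player $i$ has greater total weight than $j$. This contradicts balancedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Clearly (i) implies (ii) and (iii). Assume (ii), or assume (iii) and $n\ge3k-6$. Let $y$ be balanced, and take $y'$ from Lemma~\ref{lem:uncross}. By Lemma~\ref{lem:support}, some efficient $x$ is blocked by no set in the support of $y'$. Hence
\[
\sum_Sy_Sv(S)\le\sum_Sy'_Sv(S)\le\sum_Sy'_Sx(S)=x(N)=v(N),
\]
and the Bondareva--Shapley theorem gives (i).
\end{proof}

\subsection{Finding a core allocation}

The outer core is usually larger than the core, even for convex games. So Theorem~\ref{thm:ns} does not say which of its points to choose. Our main theorem does. Distances are Euclidean.

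\begin{theorem}\label{thm:shapley}
Let $(N,v)$ be $k$-distant convex, and suppose that $k=3$ or $n\ge100(k-1)^2$.
\begin{itemize}
\item[(a)] No middle coalition blocks the Shapley value.
\item[(b)] If the outer core is nonempty, its point nearest to the Shapley value is a core allocation.
\end{itemize}
\end{theorem}

For $k=3$, the outer core is the intersection of a box with a hyperplane. The allocation in (b) is then
\begin{align}\label{eq:trunc}
x_i=\operatorname{median}\bigl\{v(\{i\}),\ \phi_i+\lambda,\ v(N)-v(N\setminus\{i\})\bigr\}\qquad(i\in N),
\end{align}
where $\lambda$ is chosen so that $x(N)=v(N)$. Thus \eqref{eq:trunc} belongs to the core of every $3$-distant convex game that has a core allocation at all.

For general $k$, the assumption on $n$ cannot be removed.

\begin{proposition}\label{prop:lower}
Let $n$ be even, with $n\ge2(k-1)$ and $32\,n\ln n\le(k-1)^2$. Then there is a $k$-distant convex game with $n$ players whose Shapley value is in the outer core but not in the core.
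\end{proposition}

For large $k$, the largest even $n\le d^2/(64\ln d)$ qualifies. Hence the bound $100d^2$ is optimal up to a factor $O(\log k)$, for both parts of Theorem~\ref{thm:shapley}.

The proof of Theorem~\ref{thm:shapley} has two steps. The first shows that projecting onto the outer core creates no objections by middle coalitions.

\begin{lemma}\label{lem:proj}
Let $v$ be $k$-distant convex with $C_k(v)\ne\emptyset$. Let $\psi$ be an efficient allocation blocked by no middle coalition. Then the point of $C_k(v)$ nearest to $\psi$ lies in $C(v)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ns}, $C(v)\ne\emptyset$. Let $z$ be the point of $C(v)$ nearest to $\psi$, and call $S$ tight if $z(S)=v(S)$. The Karush--Kuhn--Tucker conditions give $t\in\mathbb{R}$ and weights $y\ge0$, supported on tight sets, such that
\begin{align}\label{eq:KKT}
z-\psi=w-t\mathbf{1},\qquad w=\sum_Sy_S\chi_S.
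\end{align}
Take $y'$ from Lemma~\ref{lem:uncross}. Then
\[
\sum_Sy'_Sv(S)\ge\sum_Sy_Sv(S)=\sum_Sy_Sz(S)=\sum_Sy'_Sz(S).
\]
Since $z\in C(v)$, the weights $y'$ are also supported on tight sets. We may therefore assume that $y$ is uncrossed.

Efficiency of $z$ and $\psi$ gives $t=w(N)/n$. If $y_X>0$ for a middle set $X$, then \eqref{eq:KKT} and Lemma~\ref{lem:positive} yield $\psi(X)<z(X)=v(X)$, contrary to the assumption. So $y$ is supported on outer sets. Then \eqref{eq:KKT} is also the optimality condition for minimizing the distance to $\psi$ over $C_k(v)$, and $z$ is the unique minimizer.
\end{proof}

The second step supplies such an allocation. Put
\[
r=3\quad\text{if }k=3,\qquad r=50d^2\quad\text{if }k\ge4,
\]
and suppose that $n\ge2r$. Choose any set $R$ of $2r$ players and any ordering $\sigma$ of $M=N\setminus R$. An ordering of $N$ is \emph{admissible} if it lists $r$ members of $R$, then $M$ in the order $\sigma$, and then the other $r$ members of $R$. Let $\psi^{R,\sigma}$ be the average of $m^\pi$ over the $(2r)!$ admissible orderings.

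\begin{proposition}\label{prop:block}
If $v$ is $k$-distant convex and $n\ge2r$, then no middle coalition blocks $\psi^{R,\sigma}$. If $v$ is $3$-distant convex and $n\le5$, then no middle coalition blocks $\phi$.
\end{proposition}

The proof is in Appendix A. A middle coalition may be underpaid in some orderings. We bound its loss there by its gain in orderings that begin with many outsiders, and show that the gains prevail on average.

\begin{proof}[Proof of Theorem~\ref{thm:shapley}]
If $n\ge2r$, every ordering of $N$ is admissible for exactly one pair $(R,\sigma)$, so $\phi$ is the average of the vectors $\psi^{R,\sigma}$. Otherwise $k=3$ and $n\le5$. In both cases, Proposition~\ref{prop:block} gives (a). Lemma~\ref{lem:proj} then gives (b).
\end{proof}

\subsubsection*{An algorithm}

The Shapley value depends on all $2^n$ worths, whereas $\psi^{R,\sigma}$ is cheap to compute. This suggests the following procedure.
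\begin{itemize}
\item Step 1: If $C_k(v)=\emptyset$, report that the core is empty.
\item Step 2: Choose any $R$ and $\sigma$, and compute $\psi=\psi^{R,\sigma}$. If $k=3$ and $n\le5$, take $\psi=\phi$.
\item Step 3: Return the point of $C_k(v)$ nearest to $\psi$.
\end{itemize}

\begin{theorem}\label{thm:alg}
Let $(N,v)$ be $k$-distant convex, with $k=3$ or $n\ge100(k-1)^2$. The procedure returns a core allocation if there is one, and otherwise reports that the core is empty. For fixed $k$, it evaluates $v$ on the outer coalitions and on $O(n)$ others. For $k=3$, it needs $O(n)$ evaluations and arithmetic operations in total.
\end{theorem}

\begin{proof}
Correctness follows from Theorem~\ref{thm:ns}, Proposition~\ref{prop:block} and Lemma~\ref{lem:proj}. Step 2 computes at most $(2r)!$ marginal worth vectors, each in $O(n)$ steps. For $k=3$, Step 1 checks the two inequalities given by Theorem~\ref{thm:ns}(iii). Step 3 then minimizes a separable strictly convex quadratic function subject to one linear equation and bounds on the variables. \citet{Brucker1984} solves this problem in $O(n)$ arithmetic operations.
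\end{proof}

For fixed $k\ge4$ and rational $v$, Steps 1 and 3 form one strictly convex quadratic program of polynomial size. It can be solved in polynomial time, for example by the method of \citet{GSK1990}. In this case the procedure is not combinatorial, and the constant in Step 2 grows rapidly with $k$.

\section{Applications}\label{sec:app}

\subsection{Stability of the Shapley value}

\citet{BHIM2026b} ask for conditions under which the Shapley value of a $2/3$-convex game lies in the core. These games are $3$-distant convex \citep{Mizutani2024}, so the following corollary gives an answer.

\begin{corollary}
The Shapley value of a $3$-distant convex game is in the core if and only if
\[
v(\{i\})\le\phi_i\le v(N)-v(N\setminus\{i\})\quad\text{for all }i\in N.
\]
This is the case whenever \eqref{eq:convex} holds for all pairs of coalitions of size $1$ and for all pairs of coalitions of size $n-1$.
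\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:shapley}(a). For the second, let $i\notin S$. The assumption and $3$-distant convexity give \eqref{eq:convex} for the pair $S,\{i\}$ and for the pair $S\cup\{i\},N\setminus\{i\}$. So every marginal contribution of $i$ lies between the two bounds, and hence so does $\phi_i$.
\end{proof}

\subsection{Games with an empty core}

Suppose that $v$ is $k$-distant convex and $C(v)=\emptyset$. For $\varepsilon\ge0$, obtain $v_\varepsilon$ by subtracting $\varepsilon$ from the worth of every set other than $\emptyset$ and $N$. The \emph{least core} is $C(v_{\varepsilon^*})$, where $\varepsilon^*$ is the smallest $\varepsilon$ with $C(v_\varepsilon)\ne\emptyset$.

If $S$ and $T$ are not nested, the right side of \eqref{eq:convex} falls by $2\varepsilon$ and the left side by at most $2\varepsilon$. So $v_\varepsilon$ is $k$-distant convex. It has the same Shapley value as $v$, since $v-v_\varepsilon$ is symmetric and vanishes at $N$. By Theorem~\ref{thm:ns}, $\varepsilon^*$ depends only on the worths of the outer coalitions. If $k=3$ or $n\ge100(k-1)^2$, the point of $C_k(v_{\varepsilon^*})$ nearest to $\phi$ is in the least core. For $k=3$, Theorem~\ref{thm:ns}(iii) gives
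\[
\varepsilon^*=\frac1n\max\Bigl\{\sum_{i\in N}v(\{i\})-v(N),\ \sum_{i\in N}v(N\setminus\{i\})-(n-1)v(N)\Bigr\}.
\]

\section{Conclusion}\label{sec:conc}

In a $k$-distant convex game, the outer coalitions decide whether the core is nonempty. If $k=3$ or $n\ge100(k-1)^2$, they are also the only coalitions that can block the Shapley value, and projecting onto their constraints gives a core allocation whenever one exists.

Three questions remain. The first is to close the logarithmic gap between Theorem~\ref{thm:shapley} and Proposition~\ref{prop:lower}. The second is to list all indispensable balancedness inequalities for $k\ge5$, for which Proposition~\ref{prop:sharp} gives only a sufficient condition. The third is to carry out the projection combinatorially for $k=4$.

\section*{Appendix A. Proof of Proposition~\ref{prop:block}}

Fix a middle set $X$ and put $Y=N\setminus X$, so that $|X|,|Y|\ge d$. The \emph{surplus} of an ordering $\pi$ is
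\[
s(\pi)=m^\pi(X)-v(X).
\]
We must show that the average surplus is nonnegative.

\subsection*{Bounds on the surplus}

For pairwise disjoint sets $A,B,S$, define
\[
I(A,B\mid S)=v(S\cup A\cup B)-v(S\cup A)-v(S\cup B)+v(S).
\]
This is zero if $A$ or $B$ is empty. Hence $k$-distant convexity gives
\begin{align}\label{eq:I}
I(A,B\mid S)\ge0\quad\text{whenever }\max\{|A|,|B|\}\ge d.
\end{align}

Suppose that an ordering lists a set $S$, then a block $B\subseteq Y$, and then a block $A\subseteq X$. Exchanging the two blocks lowers the surplus by $I(A,B\mid S)$. By \eqref{eq:I}, neither of the following moves increases the surplus.
\begin{itemize}
\item[(M1)] Given $d$ consecutive players in $Y$, move the first member of $X$ after them to the position just before them.
\item[(M2)] Given $d$ consecutive players in $X$, move the last member of $Y$ before them to the position just after them.
\end{itemize}
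The $d$ players stay consecutive, so each move can be repeated.

For $Q\subseteq N$, let $\Gamma(Q)=I(X\setminus Q,\,Q\cap Y\mid Q\cap X)$. This is the surplus of any ordering that lists $Q\cap X$, $Q\cap Y$, $X\setminus Q$ and $Y\setminus Q$ in turn.

\begin{lemma}\label{lem:moves}
Let $\pi$ be an ordering and $Q$ an initial segment of $\pi$.
\begin{itemize}
\item[(a)] If the first $d$ members of $Y$ are consecutive in $\pi$, or the last $d$ members of $X$ are, then $s(\pi)\ge0$.
\item[(b)] If the first $|Q|+d$ players are in $Y$, then $s(\pi)\ge\Gamma(Q)$.
\item[(c)] If the first $d$ players are in $Y$, the last $d$ players are in $X$, and $d\le|Q|\le n-d$, then $s(\pi)\ge\Gamma(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Repeating (M1) or (M2) puts all of $X$ before all of $Y$, and then the surplus is zero. (b) Repeat (M1) with the $d$ players that follow $Q$. (c) Apply (M1) with the first $d$ players $|Q\cap X|$ times, and (M2) with the last $d$ players $|Y\setminus Q|$ times.
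\end{proof}

The next lemma shows that $\Gamma(Q)$ covers certain losses.

\begin{lemma}\label{lem:comp}
Let $|X\setminus Q|\ge d$, and let $B\subseteq Q\cap Y$ satisfy $|B|\le|Q\cap Y|-d$. For a chain $Q\cap X=U_0\subseteq U_1\subseteq\dots\subseteq U_h=X$, put $c_j=I(U_j\setminus U_{j-1},B\mid U_{j-1})$. Then
\[
\sum_{j=1}^h\max\{0,-c_j\}\le\Gamma(Q).
\]
\end{lemma}

\begin{proof}
Let $\gamma_j=I(U_j\setminus U_{j-1},Q\cap Y\mid U_{j-1})$. By \eqref{eq:I}, $\gamma_j\ge0$ and
\[
\gamma_j-c_j=I\bigl(U_j\setminus U_{j-1},(Q\cap Y)\setminus B\mid U_{j-1}\cup B\bigr)\ge0.
\]
Telescoping gives $\sum_j\gamma_j=\Gamma(Q)$ and $\sum_jc_j=I(X\setminus Q,B\mid Q\cap X)\ge0$. Hence
\[
\sum_j\max\{0,-c_j\}\le\sum_j\max\{0,c_j\}\le\sum_j\gamma_j=\Gamma(Q).\qedhere
\]
\end{proof}

To locate the losses in an ordering $\pi$, let $Y_b$ consist of the first $b$ members of $Y$. Let $Z_b$ consist of the members of $X$ preceded by exactly $b$ members of $Y$, and let $X_b=Z_0\cup\dots\cup Z_{b-1}$. Put $t_b(\pi)=I(Z_b,Y_b\mid X_b)$. Telescoping and \eqref{eq:I} give
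\begin{align}\label{eq:levels}
s(\pi)=\sum_{b=1}^{|Y|}t_b(\pi)\ge\sum_{b=1}^{d-1}t_b(\pi).
\end{align}

\subsection*{Standard orderings}

Suppose that $n\ge2r$, and let $p=|X\cap R|$ and $q=|Y\cap R|$. By \eqref{eq:reflect}, surpluses do not change if we reflect the game, exchange $X$ and $Y$, and reverse all orderings. So we may assume
\[
p\le r\le q.
\]
Fix an order on $X\cap R$ and an order on $Y\cap R$, and call an admissible ordering \emph{standard} if it induces these two orders. Since the two orders are arbitrary, it suffices to show that the average surplus of the standard orderings is nonnegative.

The first $r$ players of a standard ordering are its \emph{front}, and the last $r$ are its \emph{back}. Its \emph{word} records, by a letter $\wX$ or $\wY$, which of the two sets each of these $2r$ players belongs to. Standard orderings correspond bijectively to words with $p$ letters $\wX$ and $q$ letters $\wY$. The \emph{full word} of an ordering records the same information for all $n$ players.

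\subsection*{The case $k=3$}

Here $d=2$. Call an ordering \emph{alternating} if its full word is $\wX^a(\wY\wX)^j\wY^l$ with $j\ge1$. Note that $a$ determines $j$ and $l$.

\begin{claim}\label{cl:alt}
If $\pi$ is not alternating, then $s(\pi)\ge0$.
\end{claim}

\begin{proof}
If all of $X$ precedes all of $Y$, then $s(\pi)=0$. Otherwise, the part of the full word from the first $\wY$ to the last $\wX$ contains $\wY\wY$ or $\wX\wX$. By reflection, we may assume that it contains $\wY\wY$. Consider the first occurrence. If no $\wY$ precedes it, apply Lemma~\ref{lem:moves}(a). Otherwise it is immediately preceded by an $\wX$, and another $\wX$ comes later. Repeating (M1) then makes the last two members of $X$ consecutive, and Lemma~\ref{lem:moves}(a) applies again.
\end{proof}

First let $n\le5$. There is no middle set for $n=3$. For $n\in\{4,5\}$, we may assume $|X|=2$ by reflection. Fix an order on $X$ and an order on $Y$, and identify the orderings that induce them with their full words. For $n=4$, the alternating ones are $\wX\wY\wX\wY$ and $\wY\wX\wY\wX$. Their first two players form the same set, so
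\[
s(\wX\wY\wX\wY)+s(\wY\wX\wY\wX)=s(\wX\wY\wY\wX)+s(\wY\wX\wX\wY)\ge0
\]
by Claim~\ref{cl:alt}. For $n=5$, append $\wY$ to each word. All other surpluses are nonnegative, so $\phi(X)\ge v(X)$.

Now let $n\ge6$ and $r=3$. If $p=0$, no standard ordering is alternating, so assume $p\ge1$. Let $x_1,\dots,x_p$ be the members of $X\cap R$ in their fixed order. For each $a$, there is at most one alternating standard ordering, which we denote by $\pi_a$. We cover the losses of the $\pi_a$ with the surpluses of at most two other orderings.

\medskip\noindent
\textbf{Orderings with $a\le2$.} Let $Q$ consist of the first three members of $Y\cap R$, and $B$ of the first one. Whenever the respective orderings exist,
\begin{gather*}
t_1(\pi_0)=I(\{x_1\},B\mid\emptyset),\qquad t_1(\pi_1)=I(\{x_2\},B\mid\{x_1\}),\\
t_1(\pi_2)=I(\{z\},B\mid\{x_1,x_2\}),
\end{gather*}
where $z$ is the fourth player of $\pi_2$. These terms belong to distinct steps of one chain from $\emptyset$ to $X$. By \eqref{eq:levels} and Lemma~\ref{lem:comp}, the total surplus of these orderings is at least $-\Gamma(Q)$.

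Let $\pi^*$ have the word $\wY^q\wX^p$. We show that $s(\pi^*)\ge\Gamma(Q)$. For $p\ge2$, this is Lemma~\ref{lem:moves}(c). For $p=1$, the back is $\wY\wY\wX$ and $X\cap M\ne\emptyset$. One move (M1) places the last player directly after the last member of $X\cap M$. Moves (M2) with these two players then produce an ordering that lists $Q$, $X$ and $Y\setminus Q$ in turn, as required.

\medskip\noindent
\textbf{Orderings with $a\ge3$.} Such an ordering $\pi_a$ has the word $\wX\wX\wX\wY\wY\wY$, so there is at most one. Its first member $i$ of $Y$ is followed by a member of $X$, and hence $i\in M$. Let $\pi^{**}$ have the word $\wY\wY\wX\wY\wX\wX$, and let $Q'$ be its initial segment ending with $i$. Then $|Q'\cap Y|=3$ and $|X\setminus Q'|\ge2$, and all members of $Q'\cap X$ precede $i$ in $\pi_a$. Apply Lemma~\ref{lem:comp} with $B=\{i\}$ and the chain $Q'\cap X\subseteq X_1\subseteq X_1\cup Z_1\subseteq X$, where $X_1$ and $Z_1$ refer to $\pi_a$. Together with Lemma~\ref{lem:moves}(c), this gives
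\[
s(\pi_a)\ge t_1(\pi_a)\ge-\Gamma(Q')\ge-s(\pi^{**}).
\]

The orderings $\pi^*$ and $\pi^{**}$ are distinct and not alternating. By Claim~\ref{cl:alt}, the total surplus of the standard orderings is nonnegative.

\subsection*{The case $k\ge4$}

Here $r=50d^2\ge100d$. We need a lemma on binomial averages. Let $\Bin(h,u)$ denote a binomial random variable with $h$ trials and success probability $u$.

\begin{lemma}\label{lem:smooth}
Let $h\ge5d^2$, and let $D:\{0,\dots,h\}\to\mathbb{R}$ satisfy $D(b')\ge D(b)$ whenever $b'\ge b+d$. Then $\E\,D(\Bin(h,u))$ is nondecreasing in $u$ on $[1/3,2/3]$.
\end{lemma}

\begin{proof}
The derivative in $u$ is $h\sum_{b=0}^{h-1}\beta(b)\bigl(D(b+1)-D(b)\bigr)$, where $\beta$ is the probability mass function of $\Bin(h-1,u)$. The sum of $D(b+1)-D(b)$ over an interval of at least $d$ integers is nonnegative. So it suffices to write $\beta$ as a nonnegative combination of indicators of such intervals.

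The function $\beta$ is unimodal with mode $c=\lfloor hu\rfloor$, and $d\le c\le h-1-d$. For $1\le j\le d-1$,
\begin{align*}
\frac{\beta(c+j)}{\beta(c+j-1)}&=\frac{(h-c-j)u}{(c+j)(1-u)}\ge\frac{1-j/(h(1-u))}{1+j/(hu)},\\
\frac{\beta(c-j)}{\beta(c-j+1)}&=\frac{(c-j+1)(1-u)}{(h-1-c+j)u}\ge\frac{1-j/(hu)}{1+j/(h(1-u))}.
\end{align*}
Both ratios are at least $1-j/(hu(1-u))\ge1-9j/(2h)$. Multiplying, we obtain $\beta(c\pm j)\ge\bigl(1-9d^2/(4h)\bigr)\beta(c)\ge\beta(c)/2$ for $0\le j\le d-1$. Define
\[
\beta_1(b)=\begin{cases}\min\{\beta(b),\beta(c)/2\}&\text{if }b\le c,\\ \max\{\beta(b)-\beta(c)/2,0\}&\text{if }b>c,\end{cases}
\]
and $\beta_2=\beta-\beta_1$. Both functions are nonnegative and unimodal. The first attains its maximum on all of $\{c-d+1,\dots,c\}$, and the second on all of $\{c,\dots,c+d-1\}$. So each of their nonempty upper level sets is an interval of at least $d$ integers, which gives the decomposition.
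\end{proof}

We also use two tail bounds. Markov's inequality applied to $2^{-\Bin(h,u)}$ gives
\begin{align}\label{eq:markov}
\Pr[\Bin(h,u)<j]\le2^j(1-u/2)^h.
\end{align}
If $H$ counts the marked items in a sample of size $\ell$ drawn without replacement, then for $\eta>0$ \citep{Hoeffding1963},
\begin{align}\label{eq:hoeffding}
\Pr[H\ge\E H+\eta]\le e^{-2\eta^2/\ell}\quad\text{and}\quad\Pr[H\le\E H-\eta]\le e^{-2\eta^2/\ell}.
\end{align}

Call a standard ordering \emph{favorable} if its first $3d$ players are in $Y$ and, in case $p>r-d$, its last $d$ players are in $X$. Favorable orderings exist. Let $\pi'$ be one with the smallest surplus, and put $\Lambda=s(\pi')$. By Lemma~\ref{lem:moves}(a), $\Lambda\ge0$.

\begin{claim}\label{cl:loss}
For every standard ordering $\pi$ and $1\le b\le d-1$, we have $t_b(\pi)\ge-\Lambda$.
\end{claim}

\begin{proof}
Let $P=X_b\cup Y_b$, the initial segment of $\pi$ ending with the $b$-th member of $Y$. We find a set $Q$ such that
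\begin{align}\label{eq:Q}
\Gamma(Q)\le\Lambda,\quad Q\cap X\subseteq X_b,\quad Y_b\subseteq Q,\quad|Q\cap Y|\ge2d,\quad|X\setminus Q|\ge d.
\end{align}
The claim then follows from Lemma~\ref{lem:comp} with $B=Y_b$ and the chain $Q\cap X\subseteq X_b\subseteq X_b\cup Z_b\subseteq X$.

If $|P|\le r$, then $Y_b$ consists of the first $b$ members of $Y\cap R$. Let $Q$ consist of the first $2d$ players of $\pi'$. Lemma~\ref{lem:moves}(b) gives $\Gamma(Q)\le\Lambda$, and the rest of \eqref{eq:Q} is immediate.

If $|P|>r$, the front of $\pi$ contains more than $r-d$ members of $X$. Hence $p>r-d$, and $\pi'$ ends with $d$ members of $X$. Let $Q$ be the initial segment of $\pi'$ of length $\min\{|P|,n-r\}$. It is the union of $P\cap M$ and the front of $\pi'$. That front contains the first $3d$ members of $Y\cap R$, and it contains fewer members of $X$ than the front of $\pi$. Since both orderings are standard, the last four conditions in \eqref{eq:Q} hold. The first follows from Lemma~\ref{lem:moves}(c).
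\end{proof}

Let $\pi$ be a uniformly random standard ordering. We show that $\E\,s(\pi)\ge0$.

\medskip\noindent
\textbf{Case 1.} $p\le20d$.

The front always contains at least $d$ members of $Y$. So for $b\le d-1$, $|Z_b|$ is the number of letters $\wX$ between the $b$-th and the $(b+1)$-th letter $\wY$ of the word. Its expectation is $p/(q+1)$. Since $t_b(\pi)=0$ when $Z_b=\emptyset$, \eqref{eq:levels} and Claim~\ref{cl:loss} give $s(\pi)\ge-\Lambda\sum_{b=1}^{d-1}|Z_b|$, and
\[
\E\sum_{b=1}^{d-1}|Z_b|\le\frac{dp}{r}\le\frac25.
\]
On the other hand, $p\le r-d$, so $\pi$ is favorable with probability at least $1-3dp/(2r)\ge2/5$. In that event $s(\pi)\ge\Lambda$. Hence $\E\,s(\pi)\ge\frac25\Lambda-\frac25\Lambda=0$.

\medskip\noindent
\textbf{Case 2.} $p>20d$.

We modify $\pi$ so as to create a long run of members of $Y$, without increasing the expected surplus. Independently of $\pi$, draw $r$ independent uniform numbers from $[0,1]$, and assign them in increasing order to the front as arrival times. Let $h$ be the number of members of $Y$ in the front. Conditional on the back, the arrival times in $X$ and those in $Y$ are the order statistics of two independent uniform samples, of sizes $r-h$ and $h$.

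If $h\ge r/4$, reset to $1/3$ the time of every member of $X$ that arrives in $(1/3,2/3)$, keeping the order within $X$. Let $\tilde\pi$ be the resulting standard ordering. If $h<r/4$, let $\tilde\pi=\pi$. We claim that
\begin{align}\label{eq:smooth}
\E\,s(\pi)\ge\E\,s(\tilde\pi).
\end{align}
To see this, condition on a back with $h\ge r/4\ge5d^2$ and on the arrival times in $X$. A member of $X$ who is not reset keeps the same set of predecessors. Let $i\in X$ be reset from time $u$. Let $D(b)$ be the marginal contribution of $i$ to the set formed by the earlier members of $X$ and the first $b$ members of $Y\cap R$. By \eqref{eq:I}, $D$ satisfies the hypothesis of Lemma~\ref{lem:smooth}. The expected payoff of $i$ changes from $\E\,D(\Bin(h,u))$ to $\E\,D(\Bin(h,1/3))$, so it does not increase. This proves \eqref{eq:smooth}.

Call a member of $X\cap R$ \emph{late} if it is in the back or its original time exceeds $1/3$. Consider three events.
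\begin{itemize}
\item[$F_1$:] $h<r/4$. Since $\E h\ge r/2$, \eqref{eq:hoeffding} gives $\Pr[F_1]\le e^{-r/8}\le1000^{-d}$.
\item[$F_2$:] $h\ge r/4$, and fewer than $d$ members of $Y$ arrive in $(1/3,2/3)$. Since $r/4\ge25d$, \eqref{eq:markov} gives $\Pr[F_2]\le2^d(5/6)^{25d}\le45^{-d}$.
\item[$F_3$:] Fewer than $d$ players are late. The number of late players stochastically dominates $\Bin(p,2/3)$, so $\Pr[F_3]\le2^d(2/3)^{20d}\le1000^{-d}$.
\end{itemize}
Their union $F$ has probability at most $40^{-d}$.

Outside $F$, the members of $Y$ arriving in $(1/3,2/3)$ form a run of at least $d$ consecutive players in $\tilde\pi$. The reset players, if any, stand immediately before this run. Repeating (M1) with the first $d$ players of the run gathers all late players and $X\cap M$ into one block, after which no member of $X$ comes. So $s(\tilde\pi)\ge0$ by Lemma~\ref{lem:moves}(a). On $F$, \eqref{eq:levels} and Claim~\ref{cl:loss} still give $s(\tilde\pi)\ge-(d-1)\Lambda$.

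It remains to estimate the gain. Being favorable prescribes at most $4d$ letters of the word. Given the previous ones, each has conditional probability at least $(r-3d)/(2r)\ge0.485$. So $\pi$ is favorable with probability at least $0.485^{4d}\ge19^{-d}$. Independently, at least $3d$ arrival times are below $1/3$, except with probability at most $8^d(5/6)^{100d}<1/20$ by \eqref{eq:markov}. When both events occur, $\tilde\pi$ is favorable. Thus $s(\tilde\pi)\ge\Lambda$ with probability at least $20^{-d}$, and
\[
\E\,s(\pi)\ge\E\,s(\tilde\pi)\ge\Lambda\bigl(20^{-d}-(d-1)\,40^{-d}\bigr)\ge0.
\]
This completes the proof of Proposition~\ref{prop:block}.\qed

\section*{Appendix B. Other omitted proofs}

\subsection*{Proof of Corollary~\ref{cor:four}}

The three terms in \eqref{eq:four} give the balancedness inequalities of three collections: all singletons; a pair and the remaining singletons; and the three pairs in a triple, with weight $1/2$ each, and the remaining singletons. This proves necessity.

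For sufficiency, let $\nu$ satisfy \eqref{eq:four}. We first show that
\begin{align}\label{eq:theta}
\sum_Sy_S\nu(S)\le\theta\,\nu(N)
\end{align}
for all uncrossed $y$ that are supported on singletons and pairs and satisfy $\sum_Sy_S\chi_S=\theta\mathbf{1}$. Singletons contribute nothing. Any two pairs in the support intersect, so the pairs have a common player or lie in one triple. In the first case, their total weight is at most $\theta$, and \eqref{eq:theta} follows from \eqref{eq:four}. In the second case, any two of the three weights sum to at most $\theta$. The vector of weights is then a convex combination of $0$, the three unit vectors multiplied by $\theta$, and $(\theta/2,\theta/2,\theta/2)$. Again \eqref{eq:theta} follows. Since \eqref{eq:theta} is unaffected by $0$-normalization, it holds for $v$ and for $v^\#$.

By Lemmas~\ref{lem:uncross} and~\ref{lem:support}, after removing the weights on $\emptyset$ and $N$, it suffices to prove $\sum_Sy_Sv(S)\le\theta v(N)$ for uncrossed $y$ with $\sum_Sy_S\chi_S=\theta\mathbf{1}$ whose support has only small sets or only large sets. The small case has just been shown. In the large case, put $y^\#_S=y_{N\setminus S}$ and $\theta^\#=\sum_Sy_S-\theta$. Then $y^\#$ is uncrossed, is supported on singletons and pairs, and satisfies $\sum_Sy^\#_S\chi_S=\theta^\#\mathbf{1}$. Hence
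\[
\sum_Sy_Sv(S)-\theta v(N)=\sum_Sy^\#_Sv^\#(S)-\theta^\#v^\#(N)\le0,
\]
as required.\qed

\subsection*{Proof of Proposition~\ref{prop:sharp}}

Let $\mathcal{D}$ be the family of all subsets of members of $\mathcal{B}$. For $0<\varepsilon\le1/2$, set $v(\emptyset)=0$ and, for $S\ne\emptyset$,
\[
v(S)=\begin{cases}\varepsilon&\text{if }S\in\mathcal{B},\\-1/2&\text{if }S\in\mathcal{D}\setminus\mathcal{B},\\|S|-n&\text{if }S\notin\mathcal{D}.\end{cases}
\]
Since $n\ge k$, we have $N\notin\mathcal{D}$. So $v(N)=0$, and $v(S)\ge|S|-n$ for all $S$.

Suppose that $S$ and $T$ are not nested and $|S\triangle T|\ge k$. They cannot both be in $\mathcal{D}$, so let $T\notin\mathcal{D}$. Then $v(S\cup T)-v(T)=|S\setminus T|\ge1$. The difference $v(S)-v(S\cap T)$ is at most $1$ if $S\in\mathcal{D}$, and at most $|S\setminus T|$ otherwise. Hence $v$ is $k$-distant convex.

The inequality of $\mathcal{B}$ is violated because $\varepsilon>0=v(N)$. That of $\{N\}$ is trivial. Every other minimal balanced collection contains a set outside $\mathcal{B}\cup\{N\}$, whose worth is at most $-1/2$. All worths are at most $\varepsilon$, and there are finitely many such collections. So all their inequalities hold when $\varepsilon$ is small enough.\qed

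\subsection*{Proof of Proposition~\ref{prop:lower}}

Split $N$ into two sets $X$ and $Y$ of size $h=n/2\ge d$. Let $t=\lfloor(k-2)/4\rfloor$. The assumptions give $1\le t<h-1$ and $(t+1)^2\ge d^2/16\ge2n\ln n$. For $0\le a,b\le h-1$, define
\[
J(a,b)=\begin{cases}-1&\text{if }a-b=t,\\1&\text{if }a-b\in\{t+1,-t\},\\0&\text{otherwise.}\end{cases}
\]
For a set $S$ with $|S\cap X|=a$ and $|S\cap Y|=b$, let
\[
v(S)=\sum_{a'<a}\sum_{b'<b}J(a',b')+K(a^2+b^2),
\]
where $K$ is a large constant.

We first check $k$-distant convexity. Suppose that $S$ and $T$ are not nested and $|S\triangle T|\ge k$. If their intersections with $X$, or with $Y$, are not nested, then the quadratic term contributes at least $2K$ to the difference between the two sides of \eqref{eq:convex}. This suffices for large $K$. Otherwise, the difference is the sum of $J$ over a rectangle with side lengths $\ell_1,\ell_2\ge1$, where $\ell_1+\ell_2\ge k$.

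Let $c(\delta)$ count the cells of this rectangle with $a-b=\delta$, so that the sum is $c(t+1)-c(t)+c(-t)$. The function $c$ is positive exactly on an interval $[L,U]$ with $U-L=\ell_1+\ell_2-2\ge4t$. It is unimodal, is symmetric about $(L+U)/2$, and changes by at most $1$ at each step. If $c(t+1)<c(t)$, then $(L+U)/2\le t\le U$. This gives $L\le t-(U-L)/2\le-t$, and so $c(-t)\ge1$. The sum is therefore nonnegative in all cases.

Next consider the Shapley value. The quadratic term gives $Kh$ to each player, so it contributes $K\bigl(a(h-a)+b(h-b)\bigr)$ to $\phi(S)-v(S)$. This is at least $K$ unless $S\in\{\emptyset,X,Y,N\}$. As $X$ and $Y$ are middle, $\phi\in C_k(v)$ for large $K$.

Finally, we have
\[
\phi(X)-v(X)=\sum_{a,b}J(a,b)\,W(a,b),
\]
where $W(a,b)$ is the probability that, in a uniformly random ordering, the $(b+1)$-th member of $Y$ precedes the $(a+1)$-th member of $X$. This event occurs exactly when at least $b+1$ of the first $a+b+1$ players are in $Y$. Put $\rho=e^{-(t+1)^2/(2n)}\le1/n$. By \eqref{eq:hoeffding} with $\eta=(t+1)/2$, we have $W(a,b)\le\rho$ if $a-b=-t$, and $W(a,b)\ge1-\rho$ if $a-b=t$. Hence
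\[
\phi(X)-v(X)\le-(h-t)(1-\rho)+(h-t-1)+(h-t)\rho<-1+n\rho\le0,
\]
and $X$ blocks $\phi$.\qed

\end{document}
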